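# Preferred Deals for Independent Buyers: 1 − 1/e Is Tight under Convex Constraints but Not under Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal gives an advertiser first choice of impressions at a fixed price, in return for a minimum purchase. For independent buyers with budgets and convex constraints, Deng, Lahaie and Mirrokni showed that such deals earn half of the constraint-aware social welfare. We prove that the exact worst-case ratio for $n$ such buyers is $1-(1-1/n)^n$, which decreases to $1-1/e$. If the constraints are also downward closed, as when buyers have only budgets, we prove the larger ratio $0.65$. For independent buyers with explicit linear constraints, we give an approximation scheme for the optimal deals. Finally, when values share an additive common component that the constraints do not depend on, we raise the guarantee from $1/3$ to $(1-e^{-2})/2>0.432$.

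## 1 Introduction

Publishers of display advertising sell part of their inventory through *preferred deals*. The publisher ranks the advertisers and offers each one a price and a minimum quantity. Each advertiser then chooses among the impressions that those ranked higher have passed over. The minimum quantity lets the publisher charge for the full value of a bundle, but the advertiser decides what the bundle contains.

Mirrokni and Nazerzadeh [2017] introduced the problem of designing these deals. Deng *et al.* [2019] added budgets and convex constraints, and compared revenue with the *constraint-aware social welfare* $\mathsf{CAW}$. Their main theorem gives revenue $\frac12\mathsf{CAW}$ for independent buyers, and they state a factor $1/3$ under additive correlation. They ask for a better ratio or a matching bound.

We settle this question in the setting of their main theorem, and go further for the constraints most common in practice.

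| Buyers | Constraints, in addition to budgets | Deng *et al.* | This paper |
|---|---|---|---|
| Independent | Convex | $1/2$ | $1-(1-1/n)^n$, tight (Theorems 1, 2) |
| Independent | None, or convex and downward closed | $1/2$ | $0.65$ (Theorem 3) |
| Additively correlated | Convex, not depending on the common component | $1/3$ | $(1-e^{-2})/2$ (Theorem 4) |

The second row passes the barrier of $1-1/e\approx0.632$. Its proof postpones the purchases that can safely be made late, which leaves more inventory for those that cannot. The proof is nonconstructive, but for explicit linear constraints an approximation scheme (Theorem 5) attains $0.65-\varepsilon$ in polynomial time. We also show that the restriction in the third row cannot be dropped.

**Related Work** With independent values and no budgets or constraints, the problem is the order-selection prophet inequality. Its optimal ratio was recently shown to be $\Gamma\approx0.745$ [Peng and Tang, 2026; Li, 2026; Singhal, 2026], matching the i.i.d. bound of Kertz [1986]. Li also shows that the selection probabilities of any offline rule can be reproduced up to the factor $\Gamma$. That statement averages over a random order, whereas budgets and constraints must hold in the order actually used. Theorem 2 shows that the constant $\Gamma$ does not survive this requirement.

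Theorem 1 applies the decreasing-price argument from sequential posted pricing [Chawla *et al.*, 2010; Yan, 2011], which stops at $1-1/e$. Without constraints, Azar *et al.* [2018] and Correa *et al.* [2021] beat that constant in random order by relaxing the acceptance rule over time. We borrow this idea, along with a Poisson comparison in the spirit of Harb [2025]. Singhal [2026] also balances guarantees by a fixed point. The new difficulty here is that a capped buyer's purchase is concave in the remaining supply, so fluctuations in supply lose revenue.

For unconstrained order selection, approximation schemes are known [Liu *et al.*, 2021; Segev and Singla, 2021]. For additively correlated values, Correa *et al.* [2026] obtain $0.41$ in a fixed order with one threshold, again without constraints.

## 2 Preliminaries

We use the model of Deng *et al.* [2019]. A publisher sells a finite set of divisible impressions to $n$ buyers. We normalize its mass to one and regard it as a probability space. Buyer $i$ assigns each impression a *type* $\kappa_i\in I_i$ with distribution $f_i$, and values it at $\eta+\nu_i(\kappa_i)$, where $\eta,\nu_i\ge0$.

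Under *additive correlation*, $\eta,\kappa_1,\dots,\kappa_n$ are independent. *No correlation*, or independent buyers, is the case $\eta\equiv0$.

The *profile* of a bundle for buyer $i$ is the vector $y\in\mathbb R_+^{I_i}$ listing its mass of each type. We write $y(T)=\sum_{\kappa\in T}y(\kappa)$ and $|y|=y(I_i)$.

**Definition 1** (Constraints). *Buyer $i$ pays at most a budget $B_i$. Its profile must lie in a closed convex set $\mathcal P_i$ containing $0$. This set is* downward closed *if $y\in\mathcal P_i$ and $0\le y'\le y$ imply $y'\in\mathcal P_i$.*

Volume caps and weighted caps on categories are downward closed. A cap on a category's *share* of the bundle is not.

**Definition 2** (Preferred Deal). *A deal consists of a unit price and a minimum mass. Buyers receive their deals in a priority order. Each either declines or buys a feasible bundle of at least that mass from the remaining inventory, maximizing value minus payment.*

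As in the analysis of Deng *et al.*, a buyer takes equal fractions of impressions that look identical to it, meaning those with the same $(\eta,\kappa_i)$. An indifferent buyer accepts and buys the minimum mass. Other ties are broken by a known rule. Let $\mathsf{OPT}$ be the largest revenue of a sequence of deals.

Throughout,
$$h(a)=\int_0^1e^{-ax}\,dx .$$
This function is decreasing, with $h(0)=1$ and $a\,h(a)=1-e^{-a}$.

## 3 Planning Framework

We first remove prices from the problem.

**Lemma 1** (Deng *et al.* [2019], Lemma 1). *Suppose buyer $i$ has a feasible remaining bundle of mass $m>0$, and let $G(m)$ be the largest value of such a bundle. Given minimum mass $m$ and price $\min\{G(m),B_i\}/m$, buying a most valuable bundle of mass $m$ is a best response.*

Indeed, $G$ is concave with $G(0)=0$, so a larger purchase either exceeds the budget or has nonpositive utility.

A buyer's choice depends only on $\eta$ and its own type. Hence, in the remaining inventory, the types of unserved buyers keep their distributions and stay independent of each other and of $\eta$. In particular, if mass $R$ remains, an unserved buyer $i$ finds mass $Rf_i(\kappa)$ of type $\kappa$.

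**Definition 3** (Plan). *With no correlation, a plan is an order of the buyers together with profiles $y_i\in\mathcal P_i$ such that $\nu_i\cdot y_i\le B_i$ and $y_i\le R_if_i$, where $R_i=1-\sum_{j\text{ before }i}|y_j|$. Its value is $\sum_i\nu_i\cdot y_i$.*

**Lemma 2.** *With no correlation, every plan yields deals whose revenue is at least its value, and some plan has value $\mathsf{OPT}$.*

*Proof.* Apply Lemma 1 in order with $m=|y_i|$, skipping empty profiles. By induction, buyer $i$ finds mass $R_i$. So $y_i$ is available, and the buyer pays at least $\nu_i\cdot y_i$.

Conversely, given any deals, scale each purchased profile down until its value equals the payment. This only increases each $R_i$, so the result is a plan. A best plan exists by compactness. ∎

### 3.1 Constraint-aware Welfare and Price Order

**Definition 4** (Constraint-aware Social Welfare). *$\mathsf{CAW}$ is the largest total value of a fractional allocation in which each buyer $i$ has a profile in $\mathcal P_i$ and value at most $B_i$.*

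Fix an optimal allocation, called the *benchmark*. Let $y_i^*\le f_i$ be its profiles, and put $\mu_i=|y_i^*|$ and $w_i=\nu_i\cdot y_i^*$. Then $\sum_i\mu_i\le1$. We discard buyers with $\mu_i=0$.

For any sets $T_i\subseteq I_i$, independence gives the easy direction of Border's condition [Border, 1991]:
$$\sum_i y_i^*(T_i)\le\Pr[\exists i:\kappa_i\in T_i]=1-\prod_i\bigl(1-f_i(T_i)\bigr).\tag{1}$$

> **Algorithm 1: Price Order**
>
> 1. Number the buyers so that $p_i=w_i/\mu_i$ is nonincreasing.
> 2. Set $R_i=\prod_{j<i}(1-\mu_j)$ and $y_i=R_iy_i^*$.
> 3. Convert this plan to deals by Lemma 2.

**Lemma 3.** *With no correlation, Algorithm 1 earns at least $\gamma\,\mathsf{CAW}$ if*
$$1-\prod_{i\le k}(1-\mu_i)\ge\gamma\sum_{i\le k}\mu_i\qquad\text{for every }k.$$

*Proof.* The profiles form a plan, because $\mathcal P_i$ is convex and contains $0$, and $|y_i|=R_i-R_{i+1}$. Append a final price of zero. Summation by parts shows that the value of the plan is $\sum_k(p_k-p_{k+1})(1-R_{k+1})$, while $\mathsf{CAW}=\sum_k(p_k-p_{k+1})\sum_{i\le k}\mu_i$. Compare the two sums term by term. ∎

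## 4 Approximation Guarantee

### 4.1 No Correlation: Convex Constraints

Let $\gamma_n=1-(1-1/n)^n$.

**Theorem 1.** *With no correlation, Algorithm 1 earns at least $\gamma_n\mathsf{CAW}$ for all budgets and convex constraints.*

*Proof.* Let $x=\sum_{i\le k}\mu_i\le1$. By the AM–GM inequality and concavity,
$$1-\prod_{i\le k}(1-\mu_i)\ge1-(1-x/n)^n\ge\gamma_nx.$$
Apply Lemma 3. ∎

No choice of deals does better in the worst case.

**Theorem 2.** *For every $n$, there are instances with no correlation in which $\mathsf{OPT}/\mathsf{CAW}$ is arbitrarily close to $\gamma_n$. They have identical buyers, no budgets, and one linear constraint per buyer.*

*Proof.* Fix a rational $0<\varepsilon<1/n$. For each buyer independently, an impression is *premium* with probability $\varepsilon$. Premium impressions are worth $1/(n\varepsilon)$ and all others are worth zero. The constraint is $y(\text{premium})\le n\varepsilon|y|$.

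Split each impression equally among the buyers for whom it is premium, or among all buyers if there are none. Each buyer receives total mass $1/n$ and premium mass $(1-(1-\varepsilon)^n)/n\le\varepsilon$. This is feasible, so
$$\mathsf{CAW}\ge\frac{1-(1-\varepsilon)^n}{n\varepsilon},$$
which tends to $1$ as $\varepsilon\to0$.

Now take any plan, and let $G_k$ be the value of its first $k$ profiles. The constraint says that a profile's value is at most its mass, so $R_{k+1}\le1-G_k$. The next buyer finds premium impressions of total value $R_{k+1}/n$. Therefore $1-G_{k+1}\ge(1-1/n)(1-G_k)$, and $G_n\le\gamma_n$. Lemma 2 completes the proof. ∎

### 4.2 No Correlation: Budgets and Downward-Closed Constraints

The preceding instance forces buyers to take worthless impressions. Downward-closed constraints cannot do this, and they allow a strictly better ratio.

**Theorem 3.** *With no correlation, arbitrary budgets, and downward-closed convex constraints, $\mathsf{OPT}\ge0.65\,\mathsf{CAW}$.*

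If $\sum_i\mu_i<1$, add a dummy buyer with one type and zero value, who receives whatever the benchmark leaves unallocated. Inequality (1) still holds, and deleting the dummy from a plan preserves feasibility and value. So assume $\sum_i\mu_i=1$, and put $V=\sum_i\mu_i^2$.

Every nonnegative profile below $y_i^*$ satisfies buyer $i$'s constraint and budget. When mass $R$ remains, the largest such available profile has mass
$$A_i(R)=\sum_\kappa\min\{y_i^*(\kappa),Rf_i(\kappa)\}.$$
Let $A=\sum_iA_i$. Algorithm 1 uses only the bound $A_i(R)\ge R\mu_i$. When $V$ is small, independence gives much more.

**Lemma 4.** *If $V\le0.1$, then $A(R)\ge0.93-(1-R)^2$ for all $R\in[0,1]$.*

*Proof.* The map $a\mapsto\sum_\kappa\min\{2y_i^*(\kappa),f_i(\kappa)/h(a)\}$ is continuous from $[0,2\mu_i]$ to itself. Let $a_i$ be a fixed point, and define
$$s_i=\min\{2y_i^*,\,f_i/h(a_i)\},\qquad T_i=\{\kappa:s_i(\kappa)<2y_i^*(\kappa)\},\qquad q_i=f_i(T_i).$$
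Then $|s_i|=a_i$ and $q_i=h(a_i)s_i(T_i)\le1-e^{-a_i}$. Hence $\lambda_i=-\ln(1-q_i)$ is at most $a_i$, and
$$s_i(T_i)=\frac{q_i}{h(a_i)}\ge\frac{q_i}{h(\lambda_i)}=\lambda_i .$$

Put $\Lambda=\sum_i\lambda_i$. By (1), the benchmark mass outside the sets $T_i$ is at least $e^{-\Lambda}$. There $s_i=2y_i^*$, so
$$\sum_ia_i\ge\Lambda+2e^{-\Lambda}\ge1+\ln2 .$$
Since $h(a_i)s_i\le\min\{2y_i^*,f_i\}$ and $a_i\le2\mu_i$,
$$2A(\tfrac12)\ge\sum_i(1-e^{-a_i})\ge\sum_i\bigl(a_i-\tfrac12a_i^2\bigr)\ge1+\ln2-2V>1.49 .$$

Thus $A$ is concave, with $A(0)=0$, $A(1)=1$ and $A(\frac12)\ge\frac34-0.005$. On each half of $[0,1]$, the parabola $1-(1-R)^2$ exceeds its chord by at most $1/16$. Finally, $1/16+0.005<0.07$. ∎

We next define a random plan. Each pair $(i,\kappa)$ with $y_i^*(\kappa)>0$ has a *cutoff* $\tau_{i\kappa}\in[0,0.35]$. Buyers are ordered by independent uniform times $t_i\in[0,1]$. If buyer $i$ finds mass $R$, its profile is
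$$y_i(\kappa)=\min\{y_i^*(\kappa),Rf_i(\kappa)\}\cdot\mathbf 1\{t_i\ge\tau_{i\kappa}\},$$
and zero on all other types. Every realization is a plan.

Let $R(t)$ be the mass remaining at time $t$, and let $d(t)=1-\mathbb E[R(t)]$. Let $R_{-i}(t)$ be the remaining mass when buyer $i$ is deleted and all other times are unchanged.

Buyer $i$ removes mass at most $\mu_i$. Each later buyer updates $R$ by a nondecreasing, 1-Lipschitz map, because its type probabilities sum to one. Consequently,
$$R_{-i}(t)-\mu_i\le R(t)\le R_{-i}(t).\tag{2}$$

**Lemma 5.** *If $V\le0.1$ and the cutoffs satisfy $d(1)\le0.65$, then $\int_0^1d(t)\,dt<0.35$.*

*Proof.* The Efron–Stein inequality [Boucheron *et al.*, 2013, Theorem 3.1] states that a square-integrable function $Z$ of independent variables $t_i$ satisfies
$$\operatorname{Var}Z\le\sum_i\mathbb E\bigl[\operatorname{Var}(Z\mid t_j,\ j\ne i)\bigr].$$
By (2), once the other times are fixed, $R(t)$ lies in an interval of length $\mu_i$. Hence $\operatorname{Var}R(t)\le V/4\le0.025$.

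Conditioned on $t_i=t$, buyer $i$ finds mass $R_{-i}(t)$. The function $d$ is absolutely continuous, and almost everywhere
$$d'(t)=\sum_i\mathbb E\bigl[\,|y_i|\bigm|t_i=t\,\bigr]\in[0,1].$$
After time $0.35$, every cutoff has passed. By (2) and Lemma 4, for such $t$,
$$d'(t)=\sum_i\mathbb E[A_i(R_{-i}(t))]\ge\mathbb E[A(R(t))]\ge0.93-0.025-d(t)^2\ge c^2-d(t)^2,$$
where $c=0.95$.

Since $d\le0.65<c$, the derivative of $\operatorname{artanh}(d/c)$ is at least $c$ on $[0.35,1]$. Also $\operatorname{artanh}(0.65/c)=\frac12\ln\frac{16}3<0.837$. Integrating backward from time $1$ gives
$$d(t)\le c\tanh\bigl(0.837-c(1-t)\bigr)\qquad(0.35\le t\le1).$$
In particular, $d(0.35)\le c\tanh(0.2195)<0.206$, and
$$\int_{0.35}^1d(t)\,dt\le\ln\cosh(0.837)-\ln\cosh(0.2195)<0.292 .$$
On $[0,0.35]$ we have $d(t)\le\min\{t,0.206\}$, whose integral is below $0.051$. The total is below $0.343$. ∎

*Proof of Theorem 3.* Suppose first that $V>0.1$. We check the condition of Lemma 3 for a prefix of mass $x$.

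If $x\le0.9$, its left side is at least $1-e^{-x}\ge h(0.9)x\ge0.65x$.

If $x\ge0.9$, the squared masses in the prefix sum to at least $0.1-(1-x)^2$. Since $1-\mu\le e^{-\mu-\mu^2/2}$, the left side is at least
$$1-\exp\bigl(-x-0.05+\tfrac12(1-x)^2\bigr).$$
This function is concave. It exceeds $0.65x$ at $x=0.9$, where it is above $0.61$, and at $x=1$, because $e^{-1.05}<0.35$. So Algorithm 1 suffices.

Now suppose that $V\le0.1$. In the random plan, let
$$\sigma_{i\kappa}(\tau)=\mathbb E[y_i(\kappa)]/y_i^*(\kappa).$$
This is continuous in $\tau$ by bounded convergence, since almost surely no time equals a cutoff. By Brouwer's theorem, the map that sends each $\tau_{i\kappa}$ to the projection of $\tau_{i\kappa}+\sigma_{i\kappa}(\tau)-0.65$ onto $[0,0.35]$ has a fixed point. Use these cutoffs.

If $\tau_{i\kappa}<0.35$, the fixed-point condition gives $\sigma_{i\kappa}\le0.65$. If $\tau_{i\kappa}=0.35$, the same bound holds because $\sigma_{i\kappa}\le1-\tau_{i\kappa}$. Therefore
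$$d(1)=\sum_{i,\kappa}\sigma_{i\kappa}y_i^*(\kappa)\le0.65,$$
and Lemma 5 applies.

If $\tau_{i\kappa}>0$, the fixed-point condition gives $\sigma_{i\kappa}\ge0.65$. If $\tau_{i\kappa}=0$, then $\min\{y_i^*,Rf_i\}\ge Ry_i^*$ and (2) give
$$\sigma_{i\kappa}\ge\int_0^1\mathbb E[R_{-i}(t)]\,dt\ge1-\int_0^1d(t)\,dt\ge0.65 .$$
Thus $\mathbb E[y_i]\ge0.65\,y_i^*$ for every buyer. Some realization has value at least $0.65\,\mathsf{CAW}$, and Lemma 2 converts it to deals. ∎

### 4.3 Additive Correlation

With a common component, a buyer may abandon the types that the benchmark gives it and take impressions with high $\eta$ instead. We control the resulting loss with a potential function.

**Theorem 4.** *Under additive correlation, with budgets and convex constraints on the type profiles (Definition 1), $\mathsf{OPT}\ge\frac12(1-e^{-2})\,\mathsf{CAW}$.*

Put $\psi(M)=1-h(M)$, so that $0\le\psi\le1/e$ on $[0,1]$. Put $H(t)=\frac32t^2+2t^3$.

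**Lemma 6.** *For $0<\mu\le M\le1$, let $t=\mu\psi(M)/M$ and $\delta=h(M)-(1-\mu)h(M-\mu)$. Then $\delta\le t+H(t)$.*

*Proof.* By Jensen's inequality, $\psi(M)/M=\int_0^1(1-x)e^{-Mx}dx\ge\frac12e^{-M/3}$. Hence $\mu\le2te^{M/3}$. Using $e^{\mu x}\ge1+\mu x+\mu^2x^2/2$,
$$\begin{aligned}
\delta-t&=\int_0^1e^{-Mx}\bigl[1-(1-\mu)e^{\mu x}-\mu(1-x)\bigr]dx\\
&\le\int_0^1e^{-Mx}\bigl[\mu^2(x-x^2/2)+\mu^3x^2/2\bigr]dx\\
&\le t^2\int_0^14(x-x^2/2)e^{M(2/3-x)}dx+t^3\int_0^14x^2e^{M(1-x)}dx .
\end{aligned}$$
Both integrals are convex in $M$. At $M=0$ both equal $4/3$. At $M=1$ they equal $2e^{-1/3}<3/2$ and $8e-20<2$. ∎

*Proof of Theorem 4.* For $\theta\ge0$, consider the impressions with $\eta>\theta$. Let $q(\theta)$ be their initial mass, $\rho(\theta)$ their remaining mass, and $z_j(\theta)$ their mass in buyer $j$'s benchmark bundle. Then $\sum_jz_j\le q$.

Let $R$ be the total remaining mass. For each unserved buyer $j$, define
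$$X_j=Rw_j,\qquad Y_j=\int_{q(\theta)>0}\frac{\rho(\theta)}{q(\theta)}z_j(\theta)\,d\theta,\qquad g_j=X_j+Y_j .$$
Initially $g_j$ is the benchmark value of buyer $j$, and it never increases. So $g_j\le B_j$. Let $X$, $Y$ and $M$ be the sums of $X_j$, $Y_j$ and $\mu_j$ over the unserved buyers.

*Serving one buyer.* Within each type, a buyer takes the highest values of $\eta$ first, since doing so leaves its profile unchanged. The surviving fraction of inventory is therefore always nonincreasing in $\eta$. It follows that $\rho(\theta)/q(\theta)\le R$.

Consider the most valuable bundle with profile $Ry_i^*$. Its mass with $\eta>\theta$ is
$$\sum_\kappa\min\{Ry_i^*(\kappa),\rho(\theta)f_i(\kappa)\}\ge\frac{\rho(\theta)}{q(\theta)}\sum_\kappa\min\{y_i^*(\kappa),q(\theta)f_i(\kappa)\}\ge\frac{\rho(\theta)}{q(\theta)}z_i(\theta).$$
Its value is thus at least $g_i$.

Offer buyer $i$ the least mass at which it can reach value $g_i$, skipping the buyer if $g_i=0$. This mass is at most $R\mu_i$. By scaling, the best value at this mass is exactly $g_i$, so Lemma 1 gives revenue $g_i$. The purchase lowers $\int\rho$ by at most $g_i$. Since $\sum_jz_j\le q$, the new totals satisfy
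$$X'\ge(1-\mu_i)(X-X_i),\qquad Y'\ge Y-Y_i-g_i.\tag{3}$$

*The potential.* Define
$$\Phi=\max_{0\le v\le1}\Bigl\{\frac{1-v^2}{2}(X+Y)+vX\Bigr\}-\psi(M)X .$$
Taking $v=1/e$ shows that initially $\Phi\ge\frac12(1-e^{-2})\mathsf{CAW}$. Also $\Phi\ge0$ always, and $\Phi=0$ when no buyers remain. It therefore suffices to find, in every state, a buyer with
$$\Delta:=g_i+\Phi'-\Phi\ge0.$$

This is immediate if $X+Y=0$. Otherwise rescale values so that $X+Y=1$. Write $u=X$ and $\psi=\psi(M)$, and take $t,\delta$ from Lemma 6 with $\mu=\mu_i$.

For any $v\in[0,1]$, the coefficient $a=(1-v^2)/2+v$ lies in $[\frac12,1]$. Hence $a-\psi(M-\mu_i)\ge0$, and
$$(1-\mu_i)\bigl(a-\psi(M-\mu_i)\bigr)\ge a-\psi-\delta.$$
Using this $v$ in $\Phi'$ and applying (3) gives
$$\Delta\ge-\tfrac12(v-u)^2+v^2g_i-vX_i+\psi X_i-\delta(u-X_i).\tag{4}$$

*Choosing the buyer.* If $u=0$, any buyer works with $v=0$. Otherwise put $\xi_j=X_j/u$. Each of $g_j$, $\xi_j$ and $\mu_j/M$ sums to one over the unserved buyers. By averaging, some buyer $i$ satisfies
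$$u(g_i-\xi_i)+\psi\xi_i\ge\mu_i\psi/M=t.\tag{5}$$
Drop the index $i$, and let $s=\max\{0,t-\psi\xi\}$.

If $s>0$, then (5) gives $s/u\le g-\xi\le Y_i\le1-u$. This implies $u+s\le1$, $g\ge s$ and $1/u\ge1+s$. So in all cases we may take $v=u+s$ in (4). Together with (5), this gives
$$\frac{\Delta}{u}\ge t-\delta(1-\xi)+s(2g-\xi)+\frac{s^2(g-\frac12)}{u}.$$
The last two terms sum to at least $s\xi+\frac{3s^2}{2u}+s^3\ge s\xi+H(s)$, trivially so if $s=0$.

Since $0\le s\le t$, we have $H(t)-H(s)\le(t-s)(t+s)(\frac32+3t)$. Lemma 6 now yields
$$\frac{\Delta}{u}\ge\xi(t+s)-\bigl(H(t)-H(s)\bigr)\ge(t+s)\bigl[\xi-(t-s)(\tfrac32+3t)\bigr].$$
The bracket is nonnegative, because $t-s\le\psi\xi$, $t\le\psi\le1/e$, and $(\frac32+\frac3e)/e<1$. ∎

Deng *et al.* do not specify whether constraints may depend on $\eta$. The following example shows that every constant guarantee, including theirs, needs some restriction on this dependence.

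**Proposition 1.** *Under additive correlation, if convex constraints may depend on $\eta$, there are instances with $\mathsf{OPT}\le\frac3n\mathsf{CAW}$.*

*Proof.* Let $\nu_i\equiv1$. Let $\eta=1$ with probability $1/n$, and $\eta=0$ otherwise. There are no budgets. Each buyer accepts mass at most $1/n$, of which at least a $1/n$ share must have $\eta=1$. An equal split is feasible, so $\mathsf{CAW}\ge1$.

Under any deals, buyers take only impressions with $\eta=1$ until these run out. Their total value is $2/n$. The buyer who exhausts them takes other impressions worth at most $1/n$, and later buyers can take nothing. ∎

### 4.4 Efficient Implementation

Algorithm 1 and the proof of Theorem 4 construct their deals explicitly. To make Theorem 3 algorithmic, we approximate the best plan directly. We guess the large buyers and round a linear program for the others, as Frieze and Clarke [1984] do for multidimensional knapsack.

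**Theorem 5.** *Suppose there is no correlation, the data are rational, and each $\mathcal P_i$ is given by explicit linear inequalities. For every fixed integer $K\ge1$, deals with revenue at least $\frac K{K+2}\mathsf{OPT}$ can be computed in polynomial time.*

*Proof.* In an optimal plan, assign buyer $i$ to class $\min\{\lfloor K(1-R_i)\rfloor,K-1\}$. A buyer in class $k$ has its profile in
$$Q_{ik}=\{y\in\mathcal P_i:\ \nu_i\cdot y\le B_i,\ y\le(1-k/K)f_i\}.$$
If $\ell_k$ is the last buyer of a nonempty class $k$, then
$$\sum_{i\ne\ell_k:\ \mathrm{class}(i)\le k}|y_i|\le\frac{k+1}K.\tag{6}$$

Call a buyer *special* if it is last in its class or has mass above $K^{-2}$. There are at most $K^2+K$ special buyers. Enumerate their identities, their classes, and which of them are last. This also determines the nonempty classes. For every other buyer, add the condition $|y|\le K^{-2}$ to $Q_{ik}$.

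For each guess, maximize total value subject to (6). A special buyer chooses a profile in the set $Q_{ik}$ of its class. Every other buyer chooses weights $x_{ik}\ge0$ summing to one over the nonempty classes, and contributes a vector $y_{ik}\in x_{ik}Q_{ik}$ to class $k$. This is a linear program, and for the correct guess its value is at least $\mathsf{OPT}$.

Now fix the special profiles and the vectors $y_{ik}/x_{ik}$, taken as zero when $x_{ik}=0$. Reoptimize the weights to a vertex. Apart from nonnegativity, there is one equality per nonspecial buyer and there are at most $K$ inequalities. So at most $K$ buyers have more than one positive weight.

Give each nonspecial buyer its most valuable option of positive weight. Total value does not fall, and each sum in (6) rises by at most $K\cdot K^{-2}$.

Order the buyers by class, with $\ell_k$ last in class $k$. The mass before any buyer of class $k$ is at most $(k+2)/K$. Scale all profiles by $\beta=K/(K+2)$. Since
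$$\beta(1-k/K)=1-\beta(k+2)/K,$$
the result is a plan. Apply Lemma 2 to the best plan found. ∎

## 5 Conclusions

For independent buyers, the worst-case ratio of preferred deals under convex constraints is exactly $1-1/e$. Under budgets and downward-closed constraints it is strictly larger. We have not determined that larger constant: it lies between $0.65$ and the unconstrained value $\Gamma\approx0.745$. Under additive correlation with constraints on type profiles, the ratio lies between $(1-e^{-2})/2$ and $1-1/e$. Closing these two gaps remains open.
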